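\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]

\def\ba{\boldsymbol{a}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\bl{\boldsymbol{l}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bmu{\boldsymbol{\mu}}
\def\bphi{\boldsymbol{\phi}}
\def\btheta{\boldsymbol{\theta}}
\def\bzero{\mathbf{0}}
\def\bone{\mathbf{1}}
\def\bbS{\mathbb{S}}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\supp}{supp}

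\title{Optimality of Markov additive lower bounds for the stationary tails of multi-dimensional QBD processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ozawa bounded the stationary tail of a $d$-dimensional QBD process from below by means of a Markov additive process in which only $m$ of the $d$ coordinates are reflected. Under his irreducibility and recurrence assumptions, we ask whether the same Markov additive process can yield a better bound.
First, we show that it cannot if $m\le 1$ and its mean drift is negative in some coordinate: the missing boundaries can then be chosen so that the bound is attained.
Second, we derive a new lower bound from the same data and, for every $m\ge 2$, construct examples in which it improves Ozawa's exponent by an arbitrarily large factor. In particular, in every dimension $d\ge 3$ there is a rate matrix whose decay rate is far from that of the stationary distribution for every admissible homogeneous boundary.

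\smallskip
{\it Keywords}: Quasi-birth-and-death process, Markov additive process, convergence parameter, rate matrix, stationary tail distribution, asymptotic decay rate
\end{abstract}

%
\section{Introduction} \label{sec:intro}

We examine what can be said about the stationary tail of a multi-dimensional quasi-birth-and-death process (QBD process for short) when its transition probabilities are known on only some faces of the orthant.
Consider a QBD process $\{\bY_n\}=\{(\bX_n,J_n)\}$ with level $\bX_n\in\mathbb{Z}_+^d$, finitely many phases and stationary distribution $\nu$. Throughout, QBD processes are required to satisfy the irreducibility and recurrence assumptions of Ozawa \cite{Ozawa16}, restated as Assumption \ref{as:admissible} below. For $k\in D=\{1,2,...,d\}$, put
\begin{equation}
\xi_k=-\liminf_{n\to\infty}\frac1n\log\nu(n\be_k,j).
\label{eq:xi}
\end{equation}
A lower bound for the stationary tail is thus an upper bound for $\xi_k$.

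For a nonempty set $\alpha\subset D$, deleting the boundaries $x(i)=0$, $i\in\alpha$, produces a Markov additive process (MA-process for short) in which $m=d-|\alpha|$ coordinates remain reflected. The convergence parameter of its Feynman-Kac operator defines a convex set $\bar\Gamma^\alpha$, and Theorem 3.1 of \cite{Ozawa16} states that
\begin{equation}
\xi_k\le\bar\theta_k^\alpha=\max\{\theta(k);\ \btheta\in\bar\Gamma^\alpha\},\quad k\in\alpha.
\label{eq:ozawa}
\end{equation}
For $\alpha=\{k\}$, the right-hand side is the logarithm of the convergence parameter of the rate matrix in direction $k$. For $\alpha=D$, it is obtained from the Perron-Frobenius eigenvalue of a finite matrix.
The bound uses nothing but the transition kernel $K$ of the MA-process. We call a QBD process that induces $K$ a \textit{completion} of $K$, and define
\begin{equation}
\xi_k^*(K)=\sup\{\xi_k;\ \mbox{$\{\bY_n\}$ is a completion of $K$}\}.
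\end{equation}
This is the best bound that can be stated in terms of $K$. Our question is whether $\xi_k^*(K)=\bar\theta_k^\alpha$.

The closest earlier work is that of Kroese, Scheinhardt and Taylor \cite{Kroese04}. For the two-node tandem network, they obtained a range of decay rates by keeping the rate matrix and changing the transitions at level zero; see also \cite{Motyer06}. They did not require the new transitions to be homogeneous, whereas a completion must again be homogeneous on each face.
For $d=2$, formulas for the decay rates in terms of all the faces are known (see, for example, \cite{Miyazawa09,Ozawa13}). For general $d$, the number $\bar\theta_k^\alpha$ is the exact decay rate of the occupation measure of the MA-process killed at the deleted boundaries \cite{Ozawa16}, and other directions are treated in \cite{Ozawa21}. This does not settle our question, because a reflecting boundary cannot kill the process and has to carry it back to the origin. We know of no earlier result on $\xi_k^*(K)$ for $d\ge3$ beyond (\ref{eq:ozawa}).

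We answer the question for kernels satisfying a drift condition, which ensures that completions exist and is introduced in Section \ref{sec:model}. For $m\le1$, it just says that the mean drift is negative in some coordinate.
\textit{The equality $\xi_k^*(K)=\bar\theta_k^\alpha$ holds for all such kernels if and only if $m\le1$.}

In Section \ref{sec:attain}, we construct a completion attaining (\ref{eq:ozawa}) when $m\le1$. For general $m$, the same construction sets a limit on possible improvements, in terms of the intersection of the sets $\bar\Gamma^\beta$, $\beta\supset\alpha$.
In Section \ref{sec:improve}, we prove a new lower bound, which exploits the recurrence of the QBD process but needs no knowledge of the missing boundaries. For every $m\ge2$ and $\varepsilon>0$, we then give a kernel satisfying the drift condition for which
\[
\bar\theta_k^\alpha\ge1/\varepsilon\quad\mbox{and}\quad\xi_k^*(K)\le\varepsilon.
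\]
The example also shows that, for $d\ge3$, two of the bounds with $\alpha=D$ may each be attainable although no completion comes close to both. Section \ref{sec:conclusion} states what remains open.

\medskip
\textit{Notations.}
For $\bx\in\mathbb{R}^d$ and $\alpha\subset D$, we write $\bx(\alpha)=(x(i),i\in\alpha)$, $\alpha^C=D\setminus\alpha$, $\supp\bx=\{i;x(i)\ne0\}$ and $|\bx|=\sum_i|x(i)|$. Inclusions need not be strict, and inequalities between vectors are element-wise. The $i$-th unit vector is $\be_i$, $\bone_\alpha=\sum_{i\in\alpha}\be_i$, and $\bone$ is a vector of $1$'s of any dimension. For a state $\by=(\bx,j)$, we put $\by+\bw=(\bx+\bw,j)$. For an irreducible nonnegative matrix $A$, $\cp(A)$ is the common radius of convergence of the elements of $\sum_nz^nA^n$.

%
\section{QBD processes and their Markov additive kernels} \label{sec:model}

\subsection{Model description}

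Let $S_0$ be a finite set. A $d$-dimensional QBD process is a Markov chain on $\bbS_+=\mathbb{Z}_+^d\times S_0$ with level increments in $\{-1,0,1\}^d$, in which the probability of a transition from $(\bx,j)$ to $(\bx+\bl,j')$ depends on $\bx$ only through $\supp\bx$ and $\supp(\bx+\bl)$. Let $P$ be its transition probability matrix. For $\beta\subset D$, let $Q^\beta$ be the restriction of $P$ to
\[
\bbS^\beta=\{(\bx,j)\in\bbS_+;\ \bx(\beta)>\bzero\}.
\]
In particular, $Q^\emptyset=P$. The following combines Assumptions 3.1 and 3.4 of \cite{Ozawa16}. We call a QBD process satisfying it \textit{admissible}.

\begin{assumption} \label{as:admissible}
$Q^\beta$ is irreducible for every $\beta\subset D$, and $P$ is positive recurrent.
\end{assumption}

For $\by,\by'\in\bbS^\beta$, put $q^\beta(\by,\by')=\sup_{n\ge0}[(Q^\beta)^n]_{\by,\by'}$. We have
\begin{equation}
q^\beta(\by,\by'')\ge q^\beta(\by,\by')\,q^\beta(\by',\by''),\qquad
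\nu(\by')\ge\nu(\by)\,q^\emptyset(\by,\by').
\label{eq:super}
\end{equation}

\begin{lemma} \label{le:comm}
For an admissible QBD process, there is a constant $\kappa$ such that $q^\beta(\by,\by')\ge e^{-\kappa(1+|\bx-\bx'|)}$ for all $\beta\subset D$ and all $\by=(\bx,j)$, $\by'=(\bx',j')$ in $\bbS^\beta$.
\end{lemma}
\begin{proof}
By (\ref{eq:super}), it suffices to treat $|\bx-\bx'|\le1$. Put $\beta'=\supp\bx\cap\supp\bx'\supset\beta$. The pair $(\by,\by')$ is the translate, by a nonnegative vector supported in $\beta'$, of a pair in $\bbS^{\beta'}$ whose level coordinates are at most $2$. There are finitely many such pairs, and each is joined by a path of positive probability in $\bbS^{\beta'}$. The translation changes no support along this path, so it preserves the probability.
\end{proof}

By this lemma, $\xi_k$ is finite and is unchanged if $(n\be_k,j)$ in (\ref{eq:xi}) is replaced with $\by+n\be_k$ for any fixed state $\by$.

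\subsection{Kernels and completions}

Let $\alpha\subset D$ be nonempty. An \textit{$\alpha$-kernel} is a stochastic matrix $K$ on $\{\bx\in\mathbb{Z}^d;\bx(\alpha^C)\ge\bzero\}\times S_0$, with level increments in $\{-1,0,1\}^d$, that has the following two properties.
\begin{itemize}
\item The probability of a transition from $(\bx,j)$ to $(\bx+\bl,j')$ depends on $\bx$ only through the supports of $\bx(\alpha^C)$ and $(\bx+\bl)(\alpha^C)$.
\item For every $\beta\supset\alpha$, the restriction of $K$ to $\bbS^\beta$ is irreducible.
\end{itemize}
It governs an MA-process $\{(\tilde\bX_n,\tilde J_n)\}$ with background state $(\tilde\bX_n(\alpha^C),\tilde J_n)$. By translation invariance, $K$ itself is irreducible.

An admissible QBD process induces the $\alpha$-kernel $\tilde P^\alpha$ whose rows agree with those of $P$ wherever $\bx(\alpha)\ge2$. It is a \textit{completion} of $K$ if $\tilde P^\alpha=K$. In the same way, $K$ induces a $\beta$-kernel $K^\beta$ for every $\beta\supset\alpha$.

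For $\btheta\in\mathbb{R}^d$, the Feynman-Kac operator $P_*^\alpha(\btheta)$ is the matrix on the background states obtained by giving each transition with increment $\bl$ the additional weight $e^{\langle\btheta(\alpha),\bl(\alpha)\rangle}$ and summing over $\bl(\alpha)$. Define
\[
\chi^\alpha(\btheta)=\cp(P_*^\alpha(\btheta))^{-1},\qquad
\bar\Gamma^\alpha=\{\btheta\in\mathbb{R}^d;\ \chi^\alpha(\btheta)\le1\}.
\]
The function $\chi^\alpha$ depends only on $\btheta(\alpha)$, and it is finite and convex (Lemma A.1 of \cite{Ozawa16}). We use two standard facts on irreducible nonnegative matrices (see Chapter 6 of \cite{Seneta06}).
\begin{itemize}
\item[(F1)] Every diagonal element of $P_*^\alpha(\btheta)^n$ is at most $\chi^\alpha(\btheta)^n$.
\item[(F2)] $\btheta\in\bar\Gamma^\alpha$ if and only if $P_*^\alpha(\btheta)\bphi\le\bphi$ for some positive vector $\bphi$.
\end{itemize}
Since $K$ leads from $\by$ to $\by\pm\be_i$ for $i\in\alpha$, (F1) shows that $\{\btheta(\alpha);\btheta\in\bar\Gamma^\alpha\}$ is bounded. It is therefore a compact convex set, and it contains $\bzero$. For $\bw$ supported in $\alpha$, put
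\[
h^\alpha(\bw)=\max\{\langle\btheta,\bw\rangle;\ \btheta\in\bar\Gamma^\alpha\},
\]
so that $\bar\theta_k^\alpha=h^\alpha(\be_k)$. Our drift condition on $K$ is the following.

\begin{condition} \label{cond:drift}
There exist a positive vector $\bc\in\mathbb{R}^d$ and an integer $T\ge1$ such that $\mathbb{E}_{\by}\langle\bc,\tilde\bX_T-\tilde\bX_0\rangle\le-1$ for every initial state $\by$.
\end{condition}

\begin{proposition} \label{pr:drift}
If $d-|\alpha|\le1$, the mean drift vector $\ba=\lim_{n\to\infty}n^{-1}\mathbb{E}_{\by}\tilde\bX_n$ exists and is independent of $\by$, and Condition \ref{cond:drift} holds if and only if $\ba$ has a negative element.
\end{proposition}

The proof is routine and is given in Appendix \ref{sec:proof_drift}.

%
\section{Completions attaining the lower bounds} \label{sec:attain}

\subsection{Construction of the missing boundaries}

For an $\alpha$-kernel $K$, let $\Theta(K)$ be the set of all $\btheta\in\mathbb{R}^d$ for which there is a \textit{bounded} function $\psi\ge1$ of the background state such that
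\begin{equation}
K\tilde F\le\tilde F,\qquad\tilde F(\bx,j)=e^{\langle\btheta,\bx\rangle}\psi(\bx(\alpha^C),j).
\label{eq:Ftilde}
\end{equation}
The elements of $\btheta$ may have either sign. On the missing faces, we drain the coordinates one at a time, giving priority to those with $\theta(i)>0$.

\begin{lemma} \label{le:completion}
Assume Condition \ref{cond:drift} and let $\btheta\in\Theta(K)$. Then $K$ has a completion such that, for some constant $C$,
\begin{equation}
\nu(\bx,j)\le C(1+|\bx|)\,e^{-\langle\btheta,\bx\rangle},\quad(\bx,j)\in\bbS_+.
\label{eq:upper}
\end{equation}
\end{lemma}
\begin{proof}
Put $D_+=\{i;\theta(i)>0\}$. For $\bx\ne\bzero$, let $i(\bx)$ be the smallest element of $D_+\cap\supp\bx$ or, if that set is empty, of $\supp\bx$. Let $\eta>0$ be small. On $\bbS^\alpha$, let the rows of $P$ be those of $K$. From $(\bx,j)\in\bbS_+\setminus\bbS^\alpha$, let the process move as follows.
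\begin{itemize}
\item With probability $1-\eta$, it moves to $(\bx-\be_{i(\bx)},j)$, or stays if $\bx=\bzero$.
\item With probability $\eta$, it moves to a state chosen uniformly among all $(\bx+\bl,j')\in\bbS_+$ with $\bl\in\{-1,0,1\}^d$.
\end{itemize}
This is a QBD process inducing $K$. Note that a move of the first kind never enters $\bbS^\alpha$.

{\it Irreducibility.}\quad
If $\beta\supset\alpha$, then $Q^\beta$ is irreducible by the definition of a kernel. Otherwise, split $\bbS^\beta$ into $\bbS^{\alpha\cup\beta}$ and $B=\bbS^\beta\setminus\bbS^\alpha$. The restriction of $P$ to the first set is irreducible. So is the restriction to $B$, since all steps to neighboring states are possible there and every state of $B$ is joined within $B$ to $\{\bx(\alpha\setminus\beta)=\bzero\}$. The increment $\bone$ leads from $B$ to $\bbS^{\alpha\cup\beta}$.
For the other direction, take $i\in\alpha\setminus\beta$, a state $\by\in\bbS^{\alpha\cup\beta}$ with $x(i)=1$, and a path from $\by+\be_i$ to $\by$ in $\bbS^{\alpha\cup\beta}$. Translate it by $-\be_i$ and stop it when $x(i)$ first vanishes. The result is a path of $Q^\beta$ from $\by$ to $B$.

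{\it Positive recurrence.}\quad
We use the usual averaging of a multi-step Lyapunov function (cf.\ \cite{Fayolle95}). Put $f(\bx,j)=\langle\bc,\bx\rangle$ and
\[
\tilde W=\frac1T\sum_{n=0}^{T-1}K^nf+T|\bc|.
\]
Then $f\le\tilde W\le f+2T|\bc|$ and $K\tilde W\le\tilde W-1/T$. Define $W=\tilde W$ on $\bbS^\alpha$ and $W=f$ on the rest of $\bbS_+$. Since $W\le\tilde W$, we have $PW\le W-1/T$ on $\bbS^\alpha$. At every other state outside $\bbS_o=\{\bzero\}\times S_0$,
\[
PW-W\le-(1-\eta)\min_ic(i)+\eta(2T+1)|\bc|.
\]
Hence, for small $\eta$, there is a $\delta>0$ such that $PW\le W-\delta$ outside $\bbS_o$. By Foster's criterion, $P$ is positive recurrent, and $\sigma=\inf\{n\ge1;\bY_n\in\bbS_o\}$ satisfies $\mathbb{E}_{\by}\sigma\le W(\by)/\delta$ for $\by\notin\bbS_o$.

{\it Tail bound.}\quad
Define $F=\tilde F$ on $\bbS^\alpha$ and $F(\bx,j)=e^{\langle\btheta,\bx\rangle}$ elsewhere, and put $C_1=e^{|\btheta|}\sup\psi$. Since $F\le\tilde F$, we have $PF\le F$ on $\bbS^\alpha$. At a state outside $\bbS^\alpha$ with $D_+\cap\supp\bx\ne\emptyset$,
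\[
PF\le\bigl((1-\eta)e^{-\theta(i(\bx))}+\eta C_1\bigr)F\le F,
\]
provided $\eta$ is small. At the remaining states, $\langle\btheta,\bx\rangle\le0$ and hence $PF\le C_1$. It follows that $U=F+(C_1/\delta)W$ satisfies $PU\le U$ outside $\bbS_o$.

Let $\by\notin\bbS_o$. Starting from $\by_0\in\bbS_o$, the process reaches $\by$ before time $\sigma$ with probability at most $PU(\by_0)/U(\by)$. If it does, its mean number of visits to $\by$ before $\sigma$ is at most $W(\by)/\delta$. Therefore,
\[
\nu(\by)=\sum_{\by_0\in\bbS_o}\nu(\by_0)\,\mathbb{E}_{\by_0}\sum_{n<\sigma}1(\bY_n=\by)
\le\max_{\by_0\in\bbS_o}PU(\by_0)\,\frac{W(\by)}{\delta F(\by)},
\]
which gives (\ref{eq:upper}).
\end{proof}

Since $\bzero\in\Theta(K)$, every kernel satisfying Condition \ref{cond:drift} has a completion.

\subsection{Kernels with at most one reflected coordinate}

The vector $\bphi$ in (F2) need not be comparable with an exponential function. With one reflected coordinate, the G-matrix lets us replace it with a vector that is.

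\begin{lemma} \label{le:G}
If $d-|\alpha|\le1$, then for every $\btheta\in\bar\Gamma^\alpha$ there is a $\btheta'\in\Theta(K)$ with $\btheta'(\alpha)=\btheta(\alpha)$.
\end{lemma}
\begin{proof}
Take $\bphi$ as in (F2). If $\alpha=D$, it has finitely many elements and there is nothing more to prove. Let $\alpha^C=\{q\}$. Ordering the background states by $x(q)$, we have $\bphi=(\bphi_n,n\ge0)$ and
\[
P_*^\alpha(\btheta)=\begin{pmatrix}
B_0&B_1&&&\cr B_{-1}&A_0&A_1&&\cr&A_{-1}&A_0&A_1&\cr&&\ddots&\ddots&\ddots
\end{pmatrix},
\]
with finite blocks. Let $G$ be the G-matrix of $\{A_{-1},A_0,A_1\}$. By Lemmas 2.1 and 2.3 of \cite{Ozawa16}, $G$ is the increasing limit of
\[
G_0=O,\qquad G_{r+1}=A_{-1}+A_0G_r+A_1G_r^2,
\]
and $G=NA_{-1}$, where $N$ collects the weights of the paths that return to their initial level without going below it. The restriction of $K$ to $\bbS^D$ is irreducible, so $A_{-1}\ne O$ and all elements of $N$ are positive.

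If $G_r\bphi_n\le\bphi_{n+1}$ for all $n\ge1$, then
\[
G_{r+1}\bphi_n\le A_{-1}\bphi_n+A_0\bphi_{n+1}+A_1\bphi_{n+2}\le\bphi_{n+1},\quad n\ge1.
\]
By induction, $G$ is finite and $G\bphi_1\le\bphi_2$. Put $\bphi'_0=\bphi_0$ and $\bphi'_n=G^{n-1}\bphi_1$ for $n\ge1$. Then $P_*^\alpha(\btheta)\bphi'\le\bphi'$. Indeed, block row $0$ is unchanged, block row $1$ follows from $G\bphi_1\le\bphi_2$, and in the other block rows equality holds because $G=A_{-1}+A_0G+A_1G^2$.

Each column of $G=NA_{-1}$ is zero or positive, and at least one is positive. Hence $G$ has a positive diagonal element, and its spectral radius $\rho$ is positive. A nonnegative right eigenvector for $\rho$ is a nonzero nonnegative combination of the columns of $G$, so it is positive. Comparing $\bphi_1$ with this eigenvector, we see that the elements of $\rho^{-n}\bphi'_n$ are bounded away from zero and infinity. We may therefore take $\theta'(q)=\log\rho$ and let $\psi(n,\cdot)$ be a fixed multiple of $\rho^{-n}\bphi'_n$.
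\end{proof}

\begin{theorem} \label{th:optimal}
Let $K$ be an $\alpha$-kernel with $d-|\alpha|\le1$ whose mean drift vector has a negative element. For every $k\in\alpha$, $K$ has a completion such that
\[
\lim_{n\to\infty}\frac1n\log\nu(\by+n\be_k)=-\bar\theta_k^\alpha,\quad\by\in\bbS_+.
\]
In particular, $\xi_k^*(K)=\bar\theta_k^\alpha$.
\end{theorem}
\begin{proof}
Condition \ref{cond:drift} holds by Proposition \ref{pr:drift}. By Lemma \ref{le:G}, there is a $\btheta\in\Theta(K)$ with $\theta(k)=\bar\theta_k^\alpha$. For the completion given by Lemma \ref{le:completion}, (\ref{eq:upper}) bounds the upper limit and (\ref{eq:ozawa}) bounds the lower limit.
\end{proof}

\begin{remark} \label{re:d2}
If $d=2$ and $\alpha=D$, a state outside $\bbS^D$ has at most one positive coordinate, so $i(\bx)$ does not depend on $\btheta$. For small $\eta$, a single completion then attains both $\bar\theta_1^D$ and $\bar\theta_2^D$.
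\end{remark}

\subsection{General kernels}

For any number of reflected coordinates, we have the following criterion, proved in Appendix \ref{sec:proof_inter}.

\begin{lemma} \label{le:inter}
If $\chi^\beta(\btheta)<1$ for every $\beta\supset\alpha$, then $\btheta\in\Theta(K)$.
\end{lemma}

It leads to a limit on any improvement of (\ref{eq:ozawa}). This limit is the expression in Conjecture 4.1 of \cite{Ozawa16}, with the intersection restricted to the faces that $K$ describes.

\begin{theorem} \label{th:limit}
Let $K$ be an $\alpha$-kernel satisfying Condition \ref{cond:drift}. Then, for $k\in\alpha$,
\begin{equation}
\xi_k^*(K)\ge\max\Bigl\{\theta(k);\ \btheta\in\bigcap_{\beta\supset\alpha}\bar\Gamma^\beta\Bigr\}>0.
\label{eq:limit}
\end{equation}
\end{theorem}
\begin{proof}
For $\beta\supset\alpha$, the first $T$ increments under $K^\beta$ have the same law as those under $K$ from a state with $\bx(\beta)>T$. Hence $K^\beta$ satisfies Condition \ref{cond:drift} with the same $\bc$ and $T$. Since the increments are bounded,
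\[
\mathbb{E}_{\by}\exp\bigl(s\langle\bc,\tilde\bX_T-\tilde\bX_0\rangle\bigr)\le1-s+O(s^2)\quad(s\downarrow0)
\]
under each $K^\beta$, uniformly in $\by$. Iterating, we obtain $\chi^\beta(s\bc)<1$ for a small $s>0$ and all $\beta\supset\alpha$. This proves the second inequality.
If $\btheta$ lies in the intersection and $0<t<1$, convexity gives $\chi^\beta((1-t)\btheta+ts\bc)<1$ for all $\beta\supset\alpha$. Lemmas \ref{le:inter} and \ref{le:completion} then give a completion with $\xi_k\ge(1-t)\theta(k)$, and we let $t\downarrow0$.
\end{proof}

%
\section{Improvement of the lower bounds} \label{sec:improve}

\subsection{Transition probabilities along a face}

In this subsection and the next, $\{\bY_n\}$ is any admissible QBD process. We need a large deviation estimate of a familiar type. The subadditivity argument goes back to \cite{Dupuis95}, and the connection with convergence parameters to \cite{Ney87,Ignatiouk05}. We include a proof for the present setting.

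\begin{lemma} \label{le:LD}
Let $\beta\subset\alpha\subset D$ with $\alpha\ne\emptyset$. Let $\by_N=(\bx_N,j_N)$ and $\by'_N=(\bx'_N,j'_N)$ be states in $\bbS^\beta$ whose levels are supported in $\alpha$. If $t_N\to\infty$ and $(\bx'_N-\bx_N)/t_N\to\bw$, then
\[
\liminf_{N\to\infty}\frac1{t_N}\log q^\beta(\by_N,\by'_N)\ge-h^\alpha(\bw).
\]
\end{lemma}
\begin{proof}
Fix $\by_0=(\bzero,j_0)$. For integer vectors $\bu$ supported in $\alpha$, put
\[
I(\bu)=-\log\sup_{n\ge0}[(\tilde P^\alpha)^n]_{\by_0,\by_0+\bu}.
\]
This function is nonnegative, finite and subadditive. Hence $\bar I(\bu)=\lim_{r\to\infty}I(r\bu)/r\le I(\bu)$ exists and extends to a continuous sublinear function of real vectors supported in $\alpha$. Choose $\btheta$ with $\langle\btheta,\cdot\rangle\le\bar I$ and $\langle\btheta,\bw\rangle=\bar I(\bw)$. The diagonal element of $P_*^\alpha(\btheta)^n$ at the background state of $\by_0$ is
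\[
\sum_{\bu}[(\tilde P^\alpha)^n]_{\by_0,\by_0+\bu}\,e^{\langle\btheta,\bu\rangle}\le(2n+1)^d,
\]
because each term is at most $1$. Thus $\btheta\in\bar\Gamma^\alpha$ and $\bar I(\bw)\le h^\alpha(\bw)$.

Given $\varepsilon>0$, we can therefore find $r$, $n$ and $\bu$ such that
\[
|\bu/r-\bw|\le\varepsilon,\qquad[(\tilde P^\alpha)^n]_{\by_0,\by_0+\bu}\ge e^{-r(h^\alpha(\bw)+\varepsilon)}.
\]
Put $i_N=\lfloor t_N/r\rfloor$ and $\bz_i=\bx_N+\lceil3\varepsilon t_N\rceil\bone_\alpha+i\bu$ for $0\le i\le i_N$. For large $N$, we have $|\bx_N+i_N\bu-\bx'_N|\le2\varepsilon t_N$. Hence $\bz_i(\alpha)\ge\varepsilon t_N>n$ for $i=0$ and $i=i_N$, and so for all $i$ in between. During $n$ steps from $(\bz_i,j_0)$, the QBD process thus stays in $\bbS^\alpha\subset\bbS^\beta$ and moves according to $\tilde P^\alpha$. This gives
\[
q^\beta\bigl((\bz_0,j_0),(\bz_{i_N},j_0)\bigr)\ge e^{-t_N(h^\alpha(\bw)+\varepsilon)}.
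\]
By Lemma \ref{le:comm}, joining $\by_N$ to $(\bz_0,j_0)$ and $(\bz_{i_N},j_0)$ to $\by'_N$ contributes a factor of at least $\exp(-\kappa(6d+2)\varepsilon t_N-O(1))$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

Taking $\beta=\emptyset$, $\bx_N=\bzero$ and $\bx'_N=N\be_k$ recovers (\ref{eq:ozawa}). We also note that, by the minimax theorem, for $k\in\alpha$, $t\ge0$ and $\bv$ supported in $\alpha$,
\begin{equation}
\inf_{s>0}\{st+h^\alpha(\be_k-s\bv)\}=\max\{\theta(k);\ \btheta\in\bar\Gamma^\alpha,\ \langle\btheta,\bv\rangle\le t\}.
\label{eq:minimax}
\end{equation}

\subsection{Lower bounds derived from recurrence}

For a nonempty set $\beta\subset D$, define a compact set of directions by
\[
V^\beta=\Bigl\{\bv\in\mathbb{R}^d;\ |\bv|=1,\ \bv(\beta^C)\ge\bzero,\ \min_{p\in\beta}v(p)\le0\Bigr\},
\]
and, for $p\in D$, put
\[
\zeta_p(\bv)=\max\{\theta(p);\ \btheta\in\bar\Gamma^D,\ \langle\btheta,\bv\rangle\le0\}.
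\]
The function $\zeta_p$ depends only on the transition probabilities in the interior. A recurrent process must leave $\bbS^\beta$ from every state. It therefore travels arbitrarily far in some direction of $V^\beta$ at no exponential cost, and this one direction restricts all the decay rates $\xi_p$, $p\in\beta$, at once.

\begin{proposition} \label{pr:joint}
For every admissible QBD process and every nonempty $\beta\subset D$, there exists a $\bv\in V^\beta$ such that
\[
\xi_p\le\bar\theta_p^\beta\le\zeta_p(\bv)\quad\mbox{for all }p\in\beta.
\]
\end{proposition}
\begin{proof}
Start the MA-process governed by $\tilde P^\beta$ from $\by_0=(\bzero,j_0)$, and let $\tau_N$ be the first time at which $\min_{p\in\beta}\tilde X_n(p)=-N$. Up to that time, its translate by $(N+1)\bone_\beta$ has the law of the QBD process. The latter is recurrent and skip free, so $\tau_N<\infty$ almost surely.

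Let $H(\by,\by')$ be the probability that the MA-process ever reaches $\by'$ from $\by$. The law of the state at time $\tau_N$ has total mass one, while $\sum_{\bx\in\mathbb{Z}^d}(1+|\bx|)^{-d-1}<\infty$. Hence there are a constant $c_0>0$ and states $\by_N=(\bx_N,j_N)$, $N\ge1$, such that
\begin{equation}
\min_{p\in\beta}x_N(p)=-N,\qquad H(\by_0,\by_N)\ge c_0(1+|\bx_N|)^{-d-1}.
\label{eq:exit}
\end{equation}
We have $|\bx_N|\to\infty$. Pass to a subsequence along which $\bx_N/|\bx_N|$ converges. Its limit $\bv$ belongs to $V^\beta$.

Fix $p\in\beta$ and $s>0$, and put $t_N=\lceil|\bx_N|/s\rceil$ and $\by'_N=\by_0+t_N\be_p$. Then $(t_N\be_p-\bx_N)/t_N\to\be_p-s\bv$. Translate $\by_N$ and $\by'_N$ by $(N+1)\bone_\beta$ into $\bbS^\beta$ and apply Lemma \ref{le:LD} with $\alpha=D$. Together with (\ref{eq:exit}), this gives
\[
H(\by_0,\by'_N)\ge H(\by_0,\by_N)H(\by_N,\by'_N)\ge\exp\bigl(-t_Nh^D(\be_p-s\bv)-o(t_N)\bigr).
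\]
On the other hand, take $\btheta\in\bar\Gamma^\beta$ with $\theta(p)=\bar\theta_p^\beta$, and $\bphi$ as in (F2). The function $e^{\langle\btheta(\beta),\bx(\beta)\rangle}\phi(\bx(\beta^C),j)$ is positive and superharmonic for $\tilde P^\beta$. As $\by_0$ and $\by'_N$ have the same background state, $H(\by_0,\by'_N)\le\exp(-t_N\bar\theta_p^\beta)$.
Therefore $\bar\theta_p^\beta\le h^D(\be_p-s\bv)$ for all $s>0$, and (\ref{eq:minimax}) with $t=0$ yields $\bar\theta_p^\beta\le\zeta_p(\bv)$. The remaining inequality is (\ref{eq:ozawa}).
\end{proof}

Next, we transfer this estimate from direction $p$ to direction $k$ along a face containing both. The transfer is the mechanism behind the two-dimensional formulas of \cite{Miyazawa09,Ozawa13}.

\begin{theorem} \label{th:new}
Let $k\in D$, let $\beta\subset D$ be nonempty and, for each $p\in\beta$, let $\alpha_p\subset D$ contain $k$ and $p$. Every admissible QBD process satisfies
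\begin{equation}
\xi_k\le\sup_{\bv\in V^\beta}\ \min_{p\in\beta}\ \max\{\theta(k);\ \btheta\in\bar\Gamma^{\alpha_p},\ \theta(p)\le\zeta_p(\bv)\}.
\label{eq:new}
\end{equation}
\end{theorem}
\begin{proof}
Take $\bv$ from Proposition \ref{pr:joint}, and let $p\in\beta$ and $s>0$. Apply (\ref{eq:super}) and Lemma \ref{le:LD} to the states $(\lfloor sN\rfloor\be_p,j)$ and $(N\be_k,j)$, whose levels are supported in $\alpha_p$. We obtain
\[
\xi_k\le s\xi_p+h^{\alpha_p}(\be_k-s\be_p)\le s\zeta_p(\bv)+h^{\alpha_p}(\be_k-s\be_p).
\]
Taking the infimum over $s$ by (\ref{eq:minimax}), and then the minimum over $p$, gives (\ref{eq:new}).
\end{proof}

\begin{remark}
If every $\alpha_p$ contains $\alpha$, the right-hand side of (\ref{eq:new}) is determined by $K=\tilde P^\alpha$, so it is an upper bound for $\xi_k^*(K)$. It is not always smaller than $\bar\theta_k^\alpha$, and the two bounds should be used together.
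\end{remark}

\subsection{Kernels with two or more reflected coordinates}

We now construct a kernel for which (\ref{eq:new}) is much stronger than (\ref{eq:ozawa}). The idea is as follows. Through the interior, the process can cheaply reach the cone spanned by $2\be_2+\be_3$ and $\be_2+2\be_3$, but none of the first three axes. A homogeneous boundary cannot steer both edges of this cone to the origin, so it delivers the process to the second or the third axis. From either of them, the kernel provides a cheap route to the first axis.

\begin{theorem} \label{th:example}
For every $d\ge3$ and $\varepsilon>0$, there is a $\{1\}$-kernel $K$ with $2d$ phases such that every $K^\alpha$ with $1\in\alpha$ satisfies Condition \ref{cond:drift} and the following hold.
\begin{itemize}
\item[(i)] If $1\in\alpha\subset D\setminus\{2,3\}$, then $\bar\theta_1^\alpha\ge1/\varepsilon$, whereas every completion of $K^\alpha$ has $\xi_1\le\varepsilon$.
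\item[(ii)] Each of $\bar\theta_2^D$ and $\bar\theta_3^D$ is at least $1/\varepsilon$ and is attained by some completion of $K^D$, whereas every completion of $K^D$ has $\min\{\xi_2,\xi_3\}\le\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
{\it Construction.}\quad
The phases are the $2d$ vectors
\[
-\be_1,\qquad\be_1+\be_2+\be_3,\qquad\be_1-\be_2,\qquad\be_1-\be_3,\qquad\be_p-\be_i\quad(p\in\{2,3\},\ i\notin\{2,3\}).
\]
Let $\pi$ give mass $7/8$ to $-\be_1$ and divide the rest equally among the other phases. A phase $\bu$ is \textit{enabled} at $\bx$ if $x(i)+u(i)\ge0$ for all $i\ne1$, with the further requirement $x(3)=0$ for $\bu=\be_1-\be_2$, and $x(2)=0$ for $\bu=\be_1-\be_3$.
Put $M=1/\varepsilon$, $\gamma=\varepsilon/3$ and $\delta=1-e^{-\gamma}$. Choose $\lambda\in(0,\delta)$ so small that
\begin{equation}
\lambda(d+1)\le\tfrac14,\qquad1-\delta+(\delta-\lambda)e^{-M}+\lambda e^{M(d+3)}<1.
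\label{eq:lambda}
\end{equation}
From $(\bx,\bu)$, the kernel $K$ acts as follows.
\begin{itemize}
\item With probability $1-\delta$, the phase is kept. The level moves by $\bu$ if $\bu$ is enabled, and stays otherwise.
\item With probability $\delta-\lambda$, the level moves by $-\be_1$ and a new phase is drawn from $\pi$.
\item With probability $\lambda$, the level moves by a uniformly chosen feasible $\bl\in\{-1,0,1\}^d$ and, independently, a new phase is drawn from $\pi$.
\end{itemize}
All feasible transitions have positive probability, so $K$ is a $\{1\}$-kernel. The kernel $K^\alpha$ obeys the same rules, with the coordinates in $\alpha$ always regarded as positive.

{\it Drift.}\quad
Under each $K^\alpha$, the phase is a Markov chain by itself, and its law converges geometrically to $\pi$. The conditional mean increment of $\langle\bone,\bx\rangle$ is at most $-1+\lambda(d+1)$ in phase $-\be_1$, and at most $3+\lambda(d+1)$ in the other phases. The $\pi$-average of these bounds is at most $-1/4$. Hence Condition \ref{cond:drift} holds with $\bc=\bone$ and large $T$.

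{\it The bounds (\ref{eq:ozawa}).}\quad
Put
\[
L(\bx)=\langle\bone,\bx\rangle-3\min\{x(2),x(3)\}.
\]
A move by an enabled phase does not increase $L$, the move $-\be_1$ decreases it by $1$, and no step increases it by more than $d+3$. For $\alpha$ as in (i), (\ref{eq:lambda}) therefore gives $K^\alpha e^{ML}\le e^{ML}$. The function $e^{ML}$ is the product of $e^{M\langle\bone_\alpha,\bx\rangle}$ and a function of the background state. By (F2), $M\bone\in\bar\Gamma^\alpha$, and so $\bar\theta_1^\alpha\ge M$.

Under $K^D$, the phases $\be_1-\be_2$ and $\be_1-\be_3$ are never enabled, and the same calculation applies to the linear functions $\langle\bone,\bx\rangle-3x(3)$ and $\langle\bone,\bx\rangle-3x(2)$. Thus $M(\bone-3\be_3)$ and $M(\bone-3\be_2)$ lie in $\bar\Gamma^D$, and $\bar\theta_2^D,\bar\theta_3^D\ge M$. Each of these two bounds is attained by Theorem \ref{th:optimal}.

{\it The bound (\ref{eq:new}).}\quad
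Let $\btheta\in\bar\Gamma^D$. If $\bu$ is enabled under $K^D$, the diagonal element of $P_*^D(\btheta)$ at $\bu$ is at least $e^{-\gamma+\langle\btheta,\bu\rangle}$. By (F1), $\langle\btheta,\bu\rangle\le\gamma$. In particular,
\[
\theta(i)\ge\theta(2)-\gamma\quad(i\notin\{2,3\}),\qquad
\theta(2)+\theta(3)\le\gamma-\theta(1)\le2\gamma-\theta(2).
\]
Let $\bv\in V^{\{2,3\}}$ satisfy $v(3)\le v(2)$, so that $v(3)\le0$. If $\theta(2)>2\gamma$, then $\theta(i)>0$ for $i\notin\{2,3\}$ and $\theta(2)+\theta(3)<0$. Every term on the right-hand side of
\[
\langle\btheta,\bv\rangle=\sum_{i\notin\{2,3\}}\theta(i)v(i)+\theta(2)\bigl(v(2)-v(3)\bigr)+\bigl(\theta(2)+\theta(3)\bigr)v(3)
\]
is then nonnegative, and at least one is positive because $\bv\ne\bzero$. Hence $\zeta_2(\bv)\le2\gamma$. By symmetry, $\zeta_3(\bv)\le2\gamma$ if $v(2)\le v(3)$. Thus
\begin{equation}
\min\{\zeta_2(\bv),\zeta_3(\bv)\}\le2\gamma,\quad\bv\in V^{\{2,3\}},
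\label{eq:zeta}
\end{equation}
and Proposition \ref{pr:joint} completes the proof of (ii).

Finally, put $\alpha_2=D\setminus\{3\}$ and $\alpha_3=D\setminus\{2\}$. Both contain every $\alpha$ in (i). For $p\in\{2,3\}$, apply (F1) to $P_*^{\alpha_p}(\btheta)$ at the background state with reflected coordinate $0$ and phase $\be_1-\be_p$. This shows that $\theta(1)\le\theta(p)+\gamma$ on $\bar\Gamma^{\alpha_p}$. By (\ref{eq:zeta}) and Theorem \ref{th:new} with $\beta=\{2,3\}$, every completion of $K^\alpha$ has $\xi_1\le3\gamma=\varepsilon$.
\end{proof}

After relabeling the coordinates, Theorems \ref{th:optimal} and \ref{th:example} give the result announced in Section \ref{sec:intro}.

\begin{corollary} \label{co:main}
Let $k\in\alpha\subset D$. The equality $\xi_k^*(K)=\bar\theta_k^\alpha$ holds for all $\alpha$-kernels $K$ that have finitely many phases and satisfy Condition \ref{cond:drift} if and only if $d-|\alpha|\le1$.
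\end{corollary}

\begin{remark}
An unbounded gap also occurs without phases. In the construction, take $\delta=1/2$ and draw $\bu$ afresh from $\pi$ at every step. Each enabled move then has probability at least $1/(32d)$, and the proof applies with $\gamma=\log(32d)$ and arbitrary $M$. For $\alpha$ as in (i), it gives $\bar\theta_1^\alpha\ge M$ and $\xi_1^*(K^\alpha)\le3\log(32d)$.
\end{remark}

\begin{remark}
Homogeneity of the boundary is essential in Theorem \ref{th:example}(i). In the proof of Lemma \ref{le:completion}, let $i(\bx)$ be a positive coordinate outside $\{2,3\}$ if there is one, and otherwise the index of the larger of $x(2)$ and $x(3)$. The draining move then decreases $L$ by $1$, except at some states where $L\le0$. The same proof with $F=e^{ML}$ gives $\xi_1\ge M$ for this non-homogeneous chain. A related contrast between serving the longest queue and ignoring queue lengths is studied in \cite{Jagannathan13}.
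\end{remark}

%
\section{Concluding remark} \label{sec:conclusion}

Two questions are left open. First, Theorem \ref{th:optimal} does not cover kernels with at most one reflected coordinate whose mean drift vector is nonnegative. If $\ba(\alpha)>\bzero$, the law of large numbers rules out a completion, so only the case $\min_{i\in\alpha}a(i)=0$ is at issue.
Second, with two or more reflected coordinates we have not determined $\xi_k^*(K)$ in general. Under Condition \ref{cond:drift}, it lies between the maximum in (\ref{eq:limit}) and the smaller of the bounds (\ref{eq:ozawa}) and (\ref{eq:new}), the latter taken with $\alpha_p\supset\alpha$.

%
%
\appendix

\section{Proof of Proposition \ref{pr:drift}} \label{sec:proof_drift}

\begin{proof}
Under $K^D$, the phase is a finite irreducible Markov chain. Let $\bmu$ be the stationary mean increment of the level. If $\alpha\ne D$, write $\alpha^C=\{q\}$ and let $\Lambda_n$ be the number of times $t<n$ with $\tilde X_t(q)\le1$; if $\alpha=D$, put $\Lambda_n=0$. Solving the Poisson equation of the phase chain, we obtain $g:S_0\to\mathbb{R}^d$ such that $\tilde\bX_n+g(\tilde J_n)$ has conditional mean increment $\bmu$, except at the times counted by $\Lambda$. Hence there is a constant $C$ such that, for every $\by$ and every bounded stopping time $\tau$,
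\begin{equation}
\bigl|\mathbb{E}_{\by}(\tilde\bX_\tau-\tilde\bX_0)-\bmu\,\mathbb{E}_{\by}\tau\bigr|\le C(1+\mathbb{E}_{\by}\Lambda_\tau).
\label{eq:poisson}
\end{equation}

First, suppose that $\alpha=D$ or that the background process is not positive recurrent. The background states with $x(q)\le1$ form a finite set, so the strong Markov property at the first visit to it gives $\sup_{\by}\mathbb{E}_{\by}\Lambda_T=o(T)$. By (\ref{eq:poisson}), $\ba=\bmu$. If $a(i)<0$, then $\bc_0=\be_i$ satisfies
\begin{equation}
\sup_{\by}\mathbb{E}_{\by}\langle\bc_0,\tilde\bX_T-\tilde\bX_0\rangle<0\quad\mbox{for large }T.
\label{eq:c0}
\end{equation}

Next, suppose that $\alpha^C=\{q\}$ and that the background process is positive recurrent. By the ergodic theorem, $\ba$ is the stationary mean increment, and $a(q)=0$. The mean drift criterion for ordinary QBD processes (Chapter 7 of \cite{Latouche99}) gives $\mu(q)<0$. If $a(i)<0$, choose $\bc_0=\be_i+r\be_q$ with $r\ge0$ so large that $\langle\bc_0,\bmu\rangle<0$. Split the time interval at $\tau=\min\{T,\inf\{n;\tilde X_n(q)\le1\}\}$. Before $\tau$ we use (\ref{eq:poisson}) with $\Lambda_\tau=0$, and after $\tau$ we use the ergodic theorem for finitely many initial background states. This gives, uniformly in $\by$,
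\[
\mathbb{E}_{\by}\langle\bc_0,\tilde\bX_T-\tilde\bX_0\rangle\le T\max\{\langle\bc_0,\bmu\rangle,a(i)\}+o(T),
\]
so (\ref{eq:c0}) holds again.

In either case, fix $T$ as in (\ref{eq:c0}), add a small positive vector to $\bc_0$ and rescale. This yields Condition \ref{cond:drift}. Conversely, iterating that condition gives $\langle\bc,\ba\rangle\le-1/T$, so $\ba$ has a negative element.
\end{proof}

\section{Proof of Lemma \ref{le:inter}} \label{sec:proof_inter}

Outside a finite set, the process is controlled by the induced kernels of larger faces. This reduction is in the spirit of \cite{Malyshev95}.

\begin{proof}
For $\beta\supset\alpha$, let $Z_\beta$ be obtained from $P_*^\beta(\btheta)$ by giving each transition the further weight $e^{\langle\btheta(\beta^C),\bl(\beta^C)\rangle}$. The two matrices are diagonally similar, so $\cp(Z_\beta)>1$. The row sums of $Z_\beta^n$ are the expectations $\mathbb{E}_{\by}\exp\langle\btheta,\tilde\bX_n-\tilde\bX_0\rangle$ under $K^\beta$. Write $\|\cdot\|$ for the supremum of the row sums, and note that $\|Z_\beta\|\le e^{|\btheta|}$. We show, by downward induction on $|\beta|$, that $\|Z_\beta^n\|\to0$ geometrically.

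By the induction hypothesis, we can choose $n\ge1$ such that $\|Z_{\beta\cup\{i\}}^n\|\le1/2$ for all $i\notin\beta$; for $\beta=D$ this is vacuous. Put $A=Z_\beta^n$. Let $E$ be the finite set of background states with $\bx(\beta^C)\le n$, and let $\iota$ be its indicator vector. If $x(i)>n$, the first $n$ increments have the same law under $K^\beta$ and $K^{\beta\cup\{i\}}$. Hence the row sums of $A$ outside $E$ are at most $1/2$, and
\begin{equation}
\bone-A\bone\ge\tfrac12\bone-\|A\|\,\iota.
\label{eq:A1}
\end{equation}
The vectors $g_N=\sum_{r<N}A^r\iota$ have finite support and increase to a vector $g$, which is finite because $\cp(Z_\beta)>1$. Outside $E$, we have $g_N\le Ag_N\le\frac12\max g_N$. The maximum of $g_N$ is thus attained on $E$, and $g$ is bounded.

Applying $\sum_{r<N}A^r$ to (\ref{eq:A1}) and letting $N\to\infty$, we see that $s=\sum_{r\ge0}A^r\bone$ satisfies $\bone\le s\le2(\bone+\|A\|g)$. Hence $s$ is bounded and
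\[
As=s-\bone\le(1-1/\sup s)\,s.
\]
It follows that $\|A^r\|\to0$ geometrically, which completes the induction.

Finally, $\psi=\sum_{r\ge0}Z_\alpha^r\bone$ is bounded, $\psi\ge\bone$ and $Z_\alpha\psi\le\psi$. The last inequality is (\ref{eq:Ftilde}).
\end{proof}

\end{document}
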